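\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Vol}{Vol}

\title{Deterministic $K$-Identification for Slow Fading Channels:\\
Capacity and Refined Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic $K$-identification over the Gaussian channel with slow
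fading, under an average power constraint and with the gain known to the
decoder. The gain is bounded away from zero, and $A$ is the worst-case
signal-to-noise ratio. For fixed positive error bounds with sum below one and
every target set size $K=K(n)\to\infty$, we prove that the largest code of
length $n$ satisfies
\[
\ln M^*=\max\Big\{\ln K,\ \frac n2\ln\frac{A}{1-K^{-2/n}}\Big\}+o(n)
\]
when each target set may have its own decoding region. For $\ln K=o(n)$ this is
$\frac n2\ln\frac{nA}{2\ln K}+o(n)$. In the latter range, the union decoders of
Salariseddigh, Spahovic and Deppe lose asymptotically at most one bit per channel
use, and at least $0.29$ bit if the error bounds are small enough. For both
kinds of decoder, the capacity in the scale $2^{(n\log n)R}$ equals
$(1-\alpha)/2$ when $K=2^{n^\alpha}$ with $0<\alpha<1$, and $1/2$ when
$K=n^\kappa$ with $\kappa\ge0$. The bounds of those authors were $(1-\kappa)/4$
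and $1+\kappa$, for $\kappa<1$.
\end{abstract}

\section{Introduction}
In an event-triggered wireless system, a receiver often needs only to know
whether the transmitted message is one that concerns it. Ahlswede and Dueck
\cite{AD89} formalized this task, for a single message of interest, as
identification. Ahlswede \cite{A08} extended it to $K$-identification, where the
receiver holds a target set of $K$ messages, unknown to the sender, and tests
whether the sent message lies in it. With a deterministic encoder, the two
problems are called deterministic identification (DI) and deterministic
$K$-identification (DKI).

DI codes for Gaussian channels, with or without fading, have about
$2^{(n\log n)R}$ codewords of length $n$. Salariseddigh, Pereg, Boche and Deppe
\cite{SPBD} found this scale and placed the capacity between $1/4$ and $1$.
Vorobyev, Deppe and Boche \cite{VDB} lowered the upper bound to $1/2$. For the
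channel without fading, the galaxy codes of \cite{Galaxy} raised the lower bound
to $3/8$. Colomer, Deppe, Boche and Winter \cite{CDBW} then proved that the
capacity is $1/2$, and matched the rate--reliability bound of \cite{CDBWrr} to
first order. See also \cite{HB} for DI over additive Gaussian channels.

DKI over the Gaussian channel with slow fading (GSF) was introduced by
Salariseddigh, Spahovic and Deppe \cite{SSD}; the binary symmetric channel is
treated in \cite{DSDB}. The decoder in \cite{SSD} is a \emph{union decoder}:
every message has a fixed region, and the receiver accepts on the union of the
regions of its target messages. For $K=n^\kappa$ with $0\le\kappa<1$, the main
theorem of \cite{SSD} bounds the DKI capacity by
\begin{equation}\label{eq:old}
\frac{1-\kappa}{4}\le \mathbb{C}^{\cup}\le 1+\kappa .
\end{equation}

The later work on DI already bears on \eqref{eq:old}. The errors of the codes in
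\cite{CDBW} decay faster than any power of $n$, so a union bound and the converse
of \cite{VDB} yield the value $1/2$ for polynomial $K$. The reliability results
of \cite{CDBW} give first-order lower bounds for larger $K$ in the same way.
These arguments leave an uncertainty of $o(n\log n)$ in the logarithm of the code
size, which hides the entire effect of the power, the fading and $\kappa$. They
also give no converse that improves as $K$ grows, because the definition of a DKI
code asks only for constant error probabilities. We determine these effects here.

\subsection{Contributions}
Throughout, the gain is bounded away from zero and known to the decoder, and the
error bounds are fixed, positive and of sum below one.
\begin{itemize}
\item[$\blacklozenge$] \textbf{Codebook Size}: For general decoders and every
sequence $K\to\infty$, we find the logarithm of the largest code size up to
$o(n)$. For $K=n^\kappa$ with $\kappa>0$, this gives the exact terms of order
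$n\ln n$, $n\ln\ln n$ and $n$.
\item[$\blacklozenge$] \textbf{Union Decoders}: For $K\to\infty$ with
$\ln K=o(n)$, we determine the optimum in the model of \cite{SSD} to within one
bit per channel use. For small error bounds the uncertainty is below $0.71$ bit,
and union decoders are strictly worse than general ones.
\item[$\blacklozenge$] \textbf{Capacity}: For both kinds of decoder, we replace
\eqref{eq:old} by an equality that covers all polynomial $K$ and all
$K=2^{n^\alpha}$ with $\alpha<1$.
\item[$\blacklozenge$] \textbf{Technical Novelty}: We show that any packing of
the power ball whose minimum distance tends to infinity contains a DI code of
relative size $e^{-o(n)}$. We then reduce a target set to a list of bounded size,
which avoids a union bound over $K$ messages. The converse limits the number of
codewords in a ball, in place of the distance between two codewords.
\end{itemize}

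\subsection{Organization}
Section~\ref{sec:model} defines the channel and the codes.
Section~\ref{sec:results} states and proves the results, with two lemmas deferred
to the appendices. Section~\ref{sec:summary} lists what remains open.

\subsection{Notations}
We write $\ln$ and $\log$ for the natural and binary logarithms, and
$\ln^+u=\max\{\ln u,0\}$. Information quantities are in nats. The set
$\{1,\dots,M\}$ is $[\![M]\!]$. Norms are Euclidean, and $B(z,r)$ is the closed
ball in $\R^n$ with center $z$ and radius $r$. The letters $Z,Z',W$ denote
independent standard Gaussian vectors in $\R^n$. We use the standard bounds
$\Pr(\ip{u}{Z}\ge t)\le e^{-t^2/(2\norm u^2)}$ for $t>0$ and
$\Vol B(0,r)\le(2\pi e r^2/n)^{n/2}$. Terms $o(\cdot)$ refer to $n\to\infty$. They
may depend on the channel, the error bounds and the sequence $K(n)$, and within a
proof also on the constant $\eps$ fixed there.

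\section{System Model and Preliminaries}\label{sec:model}
\subsection{System Model}
The GSF maps an input $c\in\R^n$ with $\norm c^2\le nP$ to
\[
Y=gc+\sigma Z ,
\]
where $P,\sigma>0$. The gain $g$ is constant over the block, belongs to a
nonempty set $\G\subset\R$, and is known to the decoder only. As in \cite{SSD},
a code must be reliable for every $g\in\G$, so the distribution of the gain plays
no role. We assume throughout that
\[
\gamma:=\inf_{g\in\G}|g|>0,\qquad\text{and put}\qquad
A:=\frac{\gamma^2P}{\sigma^2}.
\]
The choice $\G=\{1\}$ gives the Gaussian channel without fading.

\subsection{DKI Coding for the GSF}
\begin{definition}
Let $M\ge K\ge1$. An $(n,M,K,e_1,e_2)$ DKI code consists of codewords
$c_1,\dots,c_M\in B(0,\sqrt{nP})$ and a Borel set $\T_{\KK,g}\subset\R^n$ for each
$g\in\G$ and each $\KK\subset[\![M]\!]$ with $|\KK|=K$, such that
\begin{align*}
\Pr(gc_i+\sigma Z\notin\T_{\KK,g})&\le e_1\quad\text{for } i\in\KK
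&&\text{(type I error)},\\
\Pr(gc_i+\sigma Z\in\T_{\KK,g})&\le e_2\quad\text{for } i\notin\KK
&&\text{(type II error)}.
\end{align*}
The code has a \emph{union decoder} if $\T_{\KK,g}=\bigcup_{j\in\KK}T_{j,g}$ for
Borel sets $T_{j,g}$ that do not depend on $\KK$.
\end{definition}

General decoders are those of \cite{A08}, and union decoders are those of
\cite{SSD}. Given $n,K,e_1,e_2$, let $M^*$ be the largest $M$ for which a code
exists, and let $M^\cup$ be the largest $M$ possible with a union decoder. If
$M=K$, the decoder can always accept. Hence $K\le M^\cup\le M^*$.

For a given sequence $K(n)$, a rate $R$ is achievable if, for all $e_1,e_2>0$ and
all large $n$, there is a code with $M\ge2^{(n\log n)R}$. The supremum of the
achievable rates is the DKI capacity. We denote it by $\mathbb{C}^*$ for general
decoders and by $\mathbb{C}^\cup$ for union decoders.

\section{DKI Capacity and Code Size for the GSF}\label{sec:results}
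\subsection{Main Results}
\begin{theorem}\label{thm:main}
Consider the GSF with $\gamma>0$. Fix $e_1,e_2>0$ with $e_1+e_2<1$, and let
$K=K(n)\to\infty$.
\begin{enumerate}
\item[(a)] For general decoders,
\begin{equation}\label{eq:main}
\ln M^*=\max\Big\{\ln K,\ \frac n2\ln\frac{A}{1-K^{-2/n}}\Big\}+o(n).
\end{equation}
In particular, if $\ln K=o(n)$, then
\[
\ln M^*=\frac n2\ln\frac{nA}{2\ln K}+o(n).
\]
\item[(b)] For union decoders, if $\ln K=o(n)$, then
\begin{equation}\label{eq:union}
\frac n2\ln\frac{nA}{8\ln K}-o(n)\le\ln M^\cup\le
\frac n2\ln\frac{nA}{\beta\ln K}+o(n),
\end{equation}
where $\beta=\max\{2,\,3(1-e_1-2e_2)\}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:cap}
Consider the GSF with $\gamma>0$. If $K(n)\ge1$ and
$\ln\ln(3K)/\ln n\to\alpha\in[0,1)$, then
\[
\mathbb{C}^\cup=\mathbb{C}^*=\frac{1-\alpha}{2}.
\]
\end{corollary}

The lower bounds are proved in Section~\ref{sec:ach}, the upper bounds in
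Section~\ref{sec:conv}, and the corollary in Section~\ref{sec:cor}.

\begin{remark}
Three growth rates of $K$ illustrate the result.
\begin{itemize}
\item[$\blacklozenge$] \textbf{Polynomial $K$}: For $K=\lceil n^\kappa\rceil$ with
any $\kappa>0$, the capacity is $1/2$ and
\[
\ln M^*=\frac n2\ln n-\frac n2\ln\ln n
+\frac n2\ln\frac{\gamma^2P}{2\kappa\sigma^2}+o(n).
\]
The first two terms are also exact for $\ln M^\cup$. In the third, union decoders
lose between $\frac12\log(\beta/2)$ and $1$ bit per channel use. The lower
estimate is positive when $e_1+2e_2<1/3$, and it tends to
$\frac12\log\frac32>0.29$ as $e_1,e_2\to0$.
\item[$\blacklozenge$] \textbf{Stretched Exponential $K$}: For
$K=\lceil 2^{n^\alpha}\rceil$ with $0<\alpha<1$, the codebook is still
super-exponential, but the capacity falls to $(1-\alpha)/2$.
\item[$\blacklozenge$] \textbf{Exponential $K$}: For $K=\lceil e^{\nu n}\rceil$
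with $0<\nu\le\frac12\ln(1+A)$, we have
$\frac1n\ln M^*\to\frac12\ln\frac{A}{1-e^{-2\nu}}$. At the right endpoint this is
the Shannon capacity $\frac12\ln(1+A)$.
\end{itemize}
\end{remark}

\subsection{Achievability}\label{sec:ach}
We proceed in two steps.
\begin{itemize}
\item \textbf{Step 1:} We take a packing with few points in every small ball, and
thin it until each remaining point has a reliable individual test.
\item \textbf{Step 2:} We combine these tests. The union decoder runs the tests of
all target messages. The general decoder first selects a bounded number of target
messages and runs only their tests.
\end{itemize}
A constant $\eps\in(0,1/5)$ is fixed throughout.

\subsubsection*{Normalization}
Put $x_i=\gamma c_i/\sigma$. The power constraint becomes
$x_i\in B(0,\sqrt{nA})$. The decoder multiplies the output by $\gamma/(\sigma g)$
and obtains a vector distributed as
\begin{equation}\label{eq:norm}
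\bar Y=x_i+sZ,\qquad s=\gamma/|g|\le1 .
\end{equation}

\subsubsection*{Codebook Construction}
The first lemma is a form of the known random coding bound for multiple packings
\cite{BF,ZV}. We prove it because we need a list size that does not depend on the
radius.

\begin{lemma}\label{lem:pack}
There is an integer $m=m(\eps)$ such that, for all $n\ge n_0(\eps)$ and all
$\rho>0$, some set $\C_0\subset B(0,\sqrt{nA})$ has minimum distance at least
$\rho$, has at most $m$ points in every ball of radius $\rho$, and satisfies
\[
|\C_0|\ge\frac N2,\qquad
N:=\Big\lfloor\Big(\frac{\sqrt{nA}}{(1+\eps)^2\rho}\Big)^n\Big\rfloor .
\]
\end{lemma}

\begin{proof}
Choose $m$ with $(1+\eps)^{m-1}\ge2/\eps$, and draw $N$ independent uniform points
from $B(0,\sqrt{nA})$. Condition on one of them, $x_0$. Another point lies within
distance $\rho$ of $x_0$ with probability at most
$N(\rho/\sqrt{nA})^n\le(1+\eps)^{-2n}$.

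If $x_0,\dots,x_m$ lie in $B(z_0,\rho)$, then they lie in $B(z,(1+\eps)\rho)$ for
every $z\in B(z_0,\eps\rho)$. So the indicator that they lie in a common ball of
radius $\rho$ is at most
\[
\frac1{\Vol B(0,\eps\rho)}\int\prod_{l=0}^m
\mathbf 1\{\norm{x_l-z}\le(1+\eps)\rho\}\,dz .
\]
Take the expectation and sum over the at most $N^m$ choices of $m$ other points.
The probability that $x_0$ shares a ball of radius $\rho$ with $m$ other points is
then at most
\[
N^m\Big(\frac{1+\eps}{\eps}\Big)^n
\Big(\frac{(1+\eps)\rho}{\sqrt{nA}}\Big)^{nm}
\le\Big(\frac{1}{\eps(1+\eps)^{m-1}}\Big)^n\le2^{-n}.
\]
Delete every point for which either event occurs. For large $n$, the expected
number of remaining points is at least $N/2$.
\end{proof}

The next lemma supplies the individual tests. Testing projections on the radii of
a hierarchy of spheres is the idea of \cite{Galaxy,CDBW}. Here the spheres are
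found inside a given packing. For this we use random ball carving at all scales,
in the manner of the Ramsey partitions of \cite{MN,NT}. Define
\[
\lambda(t)=2\sum_{k\ge1}e^{-k^2t^2/2},
\]
which decreases to $0$ as $t\to\infty$.

\begin{lemma}\label{lem:thin}
Let $n\ge n_1(\eps,A)$, and let $\C_0\subset B(0,\sqrt{nA})$ have minimum distance
at least $\rho\ge1$. There are a subset $\C\subset\C_0$ with
$|\C|\ge e^{-\eps n}|\C_0|$ and closed sets $T_x\subset\R^n$, $x\in\C$, such that
for all $s>0$, all $x\in\C$ and all $x'\in\C\setminus\{x\}$:
\begin{enumerate}
\item[(i)] $\Pr(x+sZ\notin T_x)\le\lambda\big(\eps^2\rho/(32s)\big)$;
\item[(ii)] $\Pr(x'+sZ\in T_x)\le\lambda\big(\eps^2\rho/(32s)\big)$;
\item[(iii)] every $y\in T_x\cap T_{x'}$ satisfies
$\ip{x-x'}{y-x'}\ge\frac{1-5\eps}2\norm{x-x'}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=\lceil\log(2\sqrt{nA})\rceil$ and $\delta_k=2^k\rho$. For
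$k\in[\![L]\!]$ put
\[
r_k=\frac{2k^2\delta_k}{\eps},\qquad b_k=\eps\,\delta_{k-1}^2 .
\]

\emph{Selection.} Take independent Poisson processes $\Pi_1,\dots,\Pi_L$ on
$\R^n$, where $\Pi_k$ has constant intensity $1/\Vol B(0,r_k+\delta_k)$. Call
$x\in\C_0$ \emph{$k$-good} if $B(x,r_k+\delta_k)$ contains exactly one point
$z_k(x)$ of $\Pi_k$, and this point satisfies
\[
(1-1/n)\,r_k\le\norm{x-z_k(x)}\le r_k .
\]
This event has probability
\[
e^{-1}\big(1-(1-1/n)^n\big)\Big(1+\frac{\eps}{2k^2}\Big)^{-n}
\ge\frac15\,e^{-\eps n/(2k^2)}.
\]
So $x$ is $k$-good for all $k$ with probability at least
$5^{-L}e^{-\eps n\pi^2/12}$. Since $L=O(\ln n)$, this is at least $e^{-\eps n}$
for large $n$. Fix a realization in which the set $\C$ of such points has
$|\C|\ge e^{-\eps n}|\C_0|$. For $x\in\C$ define
\[
u_k(x)=x-z_k(x),\qquad
T_x=\big\{y:\ |\ip{u_k(x)}{y-x}|\le b_k\ \text{ for all }k\in[\![L]\!]\big\}.
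\]

\emph{Geometry of a pair.} Let $x\ne x'$ be in $\C$ and put $d=\norm{x-x'}$. As
$\delta_0\le d\le\delta_L$, there is $k\in[\![L]\!]$ with
$\delta_{k-1}\le d\le\delta_k$. The point $z_k(x')$ lies in $B(x,r_k+\delta_k)$,
so it equals $z_k(x)$. Thus $u=u_k(x)$ and $u'=u_k(x')$ satisfy $u-u'=x-x'$. Also
$r_k\le4L^2d/\eps$. For large $n$, therefore,
\begin{equation}\label{eq:gap}
2\ip{u}{x-x'}=d^2+\norm u^2-\norm{u'}^2\ge d^2-\frac{2r_k^2}{n}\ge(1-\eps)d^2 .
\end{equation}
Note also that $b_k\le\eps d^2$ for this $k$.

\emph{The three properties.} Since $2^k\ge k^3/4$ for all integers $k\ge1$,
\begin{equation}\label{eq:ratio}
\frac{b_k}{\norm{u_k(x)}}\ge\frac{b_k}{r_k}=\frac{\eps^22^k\rho}{8k^2}
\ge\frac{\eps^2\rho}{32}\,k .
\end{equation}
The Gaussian tail bound and a union bound over $k$ give (i). If $x'+sZ\in T_x$,
then \eqref{eq:gap} gives
$\ip{u}{sZ}\ge\frac{1-\eps}2d^2-b_k\ge\eps d^2\ge b_k$. Together with
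\eqref{eq:ratio}, this proves (ii). Finally, for $y\in T_x\cap T_{x'}$,
\[
\ip{x-x'}{y-x'}=\ip{u}{x-x'}+\ip{u}{y-x}-\ip{u'}{y-x'}
\ge\frac{1-\eps}{2}d^2-2\eps d^2,
\]
which is (iii).
\end{proof}

Put $D=n(1-K^{-2/n})$. We apply Lemmas~\ref{lem:pack} and~\ref{lem:thin} with
\begin{equation}\label{eq:rho}
\rho^2=
\begin{cases}
(1+\eps)^4D&\text{for the general decoder},\\[2pt]
8(1+\eps)(1-5\eps)^{-2}\ln K&\text{for the union decoder}.
\end{cases}
\end{equation}
Since $D\ge\min\{\ln K,n/2\}$, we have $\rho\to\infty$ in both cases. We obtain a
codebook $\C=\{x_1,\dots,x_M\}$ and write $T_j=T_{x_j}$. If $N\ge1$, then
\begin{equation}\label{eq:size}
\ln M\ge\frac n2\ln\frac{nA}{\rho^2}-3\eps n-\ln4 .
\end{equation}
If $N=0$ or $M<K$, the right side of \eqref{eq:size} is at most $\ln K$, and the
trivial code with $K$ messages satisfies \eqref{eq:size}. We may therefore assume
that $N\ge1$ and $M\ge K$.

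\subsubsection*{Encoding}
Message $i$ is sent as $c_i=\sigma x_i/\gamma$.

\subsubsection*{Decoding}
The union decoder accepts if $\bar Y\in\bigcup_{j\in\KK}T_j$. The general decoder
uses the following lemma, which is proved in Appendix~\ref{app:list}.

\begin{lemma}\label{lem:list}
For every $\eta\in(0,1)$ there is $q=q(\eps,\eta)>0$ with the following property.
Let $K\ge2$ and $\rho^2=(1+\eps)^4n(1-K^{-2/n})$. Let $S\subset\R^n$ be a nonempty
set of at most $K$ points, with at most $m$ points in every ball of radius $\rho$.
Then there is a measurable map $y\mapsto\LL(y)\subset S$ such that
\[
|\LL(y)|\le m/q\quad\text{for all }y\in\R^n,\qquad
\Pr\big(x\in\LL(x+\sqrt{1+\eps}\,Z)\big)\ge1-\eta\quad\text{for all }x\in S .
\]
\end{lemma}

We describe a randomized rule and remove its randomness in the error analysis.
The decoder adds independent Gaussian noise of variance $1-s^2$ per coordinate, so
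that \eqref{eq:norm} holds with $s=1$. It then uses the sample splitting device
familiar from statistical aggregation \cite{Nem}:
\[
Y_1=\bar Y+\sqrt\eps\,W,\qquad Y_2=\bar Y-W/\sqrt\eps .
\]
For a given message $i$, these vectors are jointly Gaussian and uncorrelated,
hence independent. Both have mean $x_i$, and their variances per coordinate are
$1+\eps$ and $1+1/\eps$. Let $\LL$ be the map of Lemma~\ref{lem:list} for
$S=\{x_j:j\in\KK\}$ and $\eta=e_1/4$. The decoder accepts if
\[
Y_2\in T_x\quad\text{for some }x\in\LL(Y_1).
\]

\subsubsection*{Error Analysis}
All bounds below are uniform in $i$, $\KK$ and $g$.

\emph{General decoder.} Put
$\lambda_n=\lambda\big(\eps^2\rho/(32\sqrt{1+1/\eps})\big)$, so that
$\lambda_n\to0$. If $i\in\KK$, a rejection requires $x_i\notin\LL(Y_1)$ or
$Y_2\notin T_i$. By Lemma~\ref{lem:list} and Lemma~\ref{lem:thin}(i), its
probability is at most $e_1/4+\lambda_n$.

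If $i\notin\KK$, condition on $Y_1$. The list has at most $m/q$ elements, none of
which is $x_i$, and $Y_2$ is independent of it. By Lemma~\ref{lem:thin}(ii), the
decoder accepts with probability at most $(m/q)\lambda_n$. This tends to zero
because $m$ and $q$ depend on neither $n$ nor $K$.

Now let $\T_{\KK,g}$ be the set of channel outputs that the randomized rule accepts
with probability greater than $1/2$. By Markov's inequality, this at most doubles
each error probability. For large $n$ we thus have an $(n,M,K,e_1,e_2)$ code. By
\eqref{eq:rho} and \eqref{eq:size},
\[
\ln M^*\ge\frac n2\ln\frac{A}{1-K^{-2/n}}-5\eps n-\ln4 .
\]
Since $\eps$ is arbitrary and $M^*\ge K$, the lower bound in \eqref{eq:main}
follows.

\emph{Union decoder.} Since $s\le1$, Lemma~\ref{lem:thin}(i) bounds the type I
error by $\lambda(\eps^2\rho/32)$. For $i\notin\KK$, parts (i) and (iii) give
\begin{align*}
\Pr\Big(\bar Y\in\bigcup_{j\in\KK}T_j\Big)
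&\le\Pr(\bar Y\notin T_i)+\sum_{j\in\KK}\Pr(\bar Y\in T_j\cap T_i)\\
&\le\lambda(\eps^2\rho/32)+\sum_{j\in\KK}
\Pr\Big(\ip{x_j-x_i}{sZ}\ge\tfrac{1-5\eps}{2}\norm{x_j-x_i}^2\Big)\\
&\le\lambda(\eps^2\rho/32)+Ke^{-(1-5\eps)^2\rho^2/8}
=\lambda(\eps^2\rho/32)+K^{-\eps}.
\end{align*}
Both errors tend to zero. As $\eps$ is arbitrary, \eqref{eq:rho} and
\eqref{eq:size} give the lower bound in \eqref{eq:union}. The same error bounds
hold for target sets with fewer than $K$ elements.

\subsection{Converse Proof}\label{sec:conv}
The converse has three steps.
\begin{itemize}
\item \textbf{Step 1:} We show that a ball of suitable radius holds fewer than
$2K$ codewords.
\item \textbf{Step 2:} We cover the power ball by such balls, which proves the
upper bound in \eqref{eq:main}.
\item \textbf{Step 3:} For union decoders, we improve the bound by studying the
pairwise overlaps of the decoding regions.
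\end{itemize}
Fix $\eps\in(0,1/5)$ and a gain $g\in\G$ with $|g|\le(1+\eps)\gamma$. Given an
$(n,M,K,e_1,e_2)$ code, we now put $x_i=gc_i/\sigma$, and we divide the output and
the decoding regions by $\sigma$. The channel becomes $Y=x_i+Z$, with
\[
\norm{x_i}^2\le nA',\qquad A'=(1+\eps)^2A .
\]
Let $P_i$ denote the law of $x_i+Z$.

\subsubsection*{Counting Codewords in a Ball}
\begin{lemma}\label{lem:ball}
Let $K\ge K_0(\eps,e_1,e_2)$ and $r^2=n\big(K^{2(1-2\eps)/n}-1\big)$. Then every
ball of radius $r$ contains $x_i$ for fewer than $2K$ indices $i$.
\end{lemma}

The proof is in Appendix~\ref{app:ball}. We combine the lemma with a theorem of
Rogers \cite{Rog}: there is an absolute constant $c_0$ such that, for $n\ge9$, a
ball of radius $a$ in $\R^n$ can be covered by at most
$c_0n^{5/2}\max\{1,a/r\}^n$ balls of radius $r$. Hence, for large $n$, all
$z\in\R^n$ and all $a\ge0$,
\begin{equation}\label{eq:count}
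\#\{i:x_i\in B(z,a)\}\le2c_0Kn^{5/2}\max\{1,a/r\}^n .
\end{equation}

\subsubsection*{General Decoders}
Put $w=(2\ln K)/n$. Taking $z=0$ and $a=\sqrt{nA'}$ in \eqref{eq:count} gives
\[
\ln M\le\ln K+\frac n2\ln^+\frac{A'}{e^{(1-2\eps)w}-1}+O(\ln n).
\]
The $\ln^+$ term vanishes unless $w\le w_0:=2\ln(1+4A)$. The derivative of
$\ln(e^w-1)$ with respect to $\ln w$ is $w/(1-e^{-w})\le1+w$. So for $w\le w_0$,
\[
\ln\frac{e^w-1}{e^{(1-2\eps)w}-1}\le(1+w_0)\ln\frac1{1-2\eps}.
\]
In all cases, therefore,
\[
\ln M\le\ln K+\frac n2\ln^+\frac{A}{e^w-1}+c_A\,\eps n+O(\ln n),
\]
where $c_A$ depends only on $A$. Since $\ln K=nw/2$, the first two terms add up to
the maximum in \eqref{eq:main}. This completes the proof of part (a). It also
proves the upper bound in \eqref{eq:union} when $\beta=2$.

\subsubsection*{Union Decoders}
Assume that the code has a union decoder with regions $T_j$, that $\ln K=o(n)$,
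and that $\theta:=1-e_1-2e_2>2/3$. Put
\[
\tau=\frac{3(\theta-3\eps)\ln K}{n},
\]
so that $\tau>0$ and $\tau\to0$. We show that, for all large $n$,
\begin{equation}\label{eq:claim}
M\le e^{\eps n}(A'/\tau)^{n/2}.
\end{equation}
Letting $\eps\to0$ then gives the upper bound in \eqref{eq:union}. Suppose that
\eqref{eq:claim} fails for infinitely many $n$, and restrict attention to those
$n$. For large $n$ we have $M>K$. Any two messages are then separated by some
target set, so the $x_i$ are distinct. We identify messages with their codewords.

\emph{Overlaps are small.} Fix $i$. Choose distinct $j_1,\dots,j_K\ne i$ one at a
time, each maximizing the $P_i$-measure that its region adds to the union of the
earlier regions. These increments are nonincreasing and sum to at most $1$, so the
last is at most $1/K$. Let $F_i$ be the complement of
$T_{j_1}\cup\dots\cup T_{j_K}$. Then
\begin{equation}\label{eq:overlap}
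P_i(F_i)\ge1-e_2,\qquad
P_i(F_i\cap T_j)\le\frac1K\ \ (j\ne i),\qquad
P_i(T_i)\ge1-e_1-e_2 .
\end{equation}
The first inequality is the type II bound, and the second follows from the greedy
choice. The third follows from the first and the type I bound for the target set
$\{i,j_1,\dots,j_{K-1}\}$.

\emph{A random pair of codewords.} Let $X$ be uniform on the codebook, and put
$V=X+\sqrt\tau\,Z$. Given $V$, draw $X'$ from the conditional law of $X$,
independently of $X$. This is a Gaussian version of picking two codewords near a
random center, as in the Elias bound. With $Z'$ independent of $(X,V,X')$, put
\[
Y=V+\sqrt{1-\tau}\,Z' .
\]
Both $(X,Y)$ and $(X',Y)$ are distributed as a uniform codeword and its channel
output. We derive incompatible bounds on $I(X';Y\mid X)$.

\emph{Lower bound.} With probability $1-o(1)$ we have
$(1-\eps)n\tau\le\norm{V-X}^2\le4n\tau$. On this event, $V$ lies in
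$B(0,\sqrt{nA'}+2\sqrt{n\tau})$, and the density of $V$ given $X$ is at most
$(2\pi\tau)^{-n/2}e^{-(1-\eps)n/2}$. Since $\sum_i\Pr(X'=x_i\mid V=v)=1$ for each
$v$,
\begin{align*}
\Pr(X'=X)&\le o(1)+\frac1M(2\pi\tau)^{-n/2}e^{-(1-\eps)n/2}
\Vol B\big(0,\sqrt{nA'}+2\sqrt{n\tau}\big)\\
&\le o(1)+\frac{e^{\eps n/2}}{M}
\Big(\frac{(\sqrt{A'}+2\sqrt\tau)^2}{\tau}\Big)^{n/2}=o(1).
\end{align*}
The last step uses $\tau\to0$ and the failure of \eqref{eq:claim}. By
\eqref{eq:overlap}, the event $\{X'\ne X,\ Y\in F_X\cap T_{X'}\}$ has probability
at least $\theta-o(1)$. Under the law $P_{XX'}P_{Y|X}$, the same event has
probability at most $1/K$. The data processing inequality for relative entropy
gives
\begin{equation}\label{eq:Ilow}
I(X';Y\mid X)\ge(\theta-o(1))\ln K-\ln2 .
\end{equation}

\emph{Upper bound.} By conditional independence,
\[
\E\norm{X-X'}^2=2\,\E\norm{X-\E[X\mid V]}^2\le2\,\E\norm{X-V}^2=2n\tau .
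\]
The integer $Q=\lceil\norm{X-X'}^2\rceil$ takes $O(n)$ values. Since
$r^2\ge2(1-2\eps)\ln K$, we have $\E Q\le2n\tau+1\le3r^2$ for large $n$. Apply
\eqref{eq:count} to $B(X,\sqrt Q)$, and use the inequality
$\ln^+u\le\ln3-1+u/3$, valid for all $u\ge0$. This gives
\[
H(X'\mid X)\le H(Q)+\ln(2c_0Kn^{5/2})+\frac n2\,\E\ln^+\frac{Q}{r^2}
\le\frac n2\ln3+o(n).
\]
It follows that
\[
h(V\mid X,X')\ge h(V\mid X)-H(X'\mid X)\ge\frac n2\ln\frac{2\pi e\tau}{3}-o(n).
\]
The entropy power inequality \cite{Stam,DCT} states that
$e^{2h(U+U')/n}\ge e^{2h(U)/n}+e^{2h(U')/n}$ for independent random vectors in
$\R^n$ with densities and finite second moments. Apply it for each value of
$(X,X')$, and average using the convexity of $t\mapsto\ln(e^t+a)$ for $a>0$:
\[
h(Y\mid X,X')\ge\frac n2\ln\Big(2\pi e\big(1-\tau+(\tfrac13-o(1))\tau\big)\Big).
\]
Since $h(Y\mid X)=\frac n2\ln(2\pi e)$ and $\tau\to0$,
\[
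I(X';Y\mid X)\le\big(\tfrac13+o(1)\big)n\tau=(\theta-3\eps+o(1))\ln K .
\]
As $K\to\infty$, this contradicts \eqref{eq:Ilow}. Hence \eqref{eq:claim} holds,
and Theorem~\ref{thm:main} is proved. \qed

\subsection{Proof of Corollary~\ref{cor:cap}}\label{sec:cor}
Put $K'=\max\{K,n\}$, so that $K'\to\infty$ and $\ln K'=n^{\alpha+o(1)}=o(n)$. The
union decoder code of Section~\ref{sec:ach} for $K'$ has
$\ln M\ge(\frac{1-\alpha}2-o(1))\,n\ln n$, and it also serves all target sets of
size $K$. Hence $\mathbb{C}^*\ge\mathbb{C}^\cup\ge(1-\alpha)/2$.

If $\alpha>0$, then $K\to\infty$, and Theorem~\ref{thm:main}(a) gives the matching
upper bound. If $\alpha=0$, we use the argument of \cite{VDB}, in the
normalization of Section~\ref{sec:conv}. In a code with $M>K$, some target set
separates any two messages $i\ne j$. The total variation distance between $P_i$
and $P_j$ is thus at least $1-e_1-e_2$, which forces $\norm{x_i-x_j}\ge d_0$ for a
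constant $d_0=d_0(e_1,e_2)>0$. Comparing volumes gives
$M^*\le\max\{K,(1+2\sqrt{nA'}/d_0)^n\}$, and so $\mathbb{C}^*\le1/2$. \qed

\section{Summary and Future Directions}\label{sec:summary}
For gains bounded away from zero and $K\to\infty$, we determined the largest DKI
code for the GSF with general decoders up to a factor $e^{o(n)}$. When
$\ln K=o(n)$, its size is, to this accuracy, the number of balls of radius
$\sqrt{2\ln K}$ needed to cover the ball of radius $\sqrt{nA}$. For union decoders
the corresponding radius lies between $\sqrt{\beta\ln K}$ and $\sqrt{8\ln K}$,
where $\beta\to3$ as the error bounds tend to zero. The following questions are
not settled here.
\begin{itemize}
\item \textbf{Union Decoders}: The exact constant in \eqref{eq:union} is open.
Lemma~\ref{lem:thin} applies to any packing, so an exponential improvement of the
Minkowski bound on sphere packing density would lower the constant $8$.
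\item \textbf{Bounded $K$}: Corollary~\ref{cor:cap} covers bounded $K$, but our
evaluation of the term of order $n$ needs $K\to\infty$.
\item \textbf{Fast Fading}: Our normalization uses a gain that is constant over
the block. We do not know the analogue of \eqref{eq:main} for varying gains.
\item \textbf{Explicit Codes}: The codebooks are obtained by random selection, and
we give no efficient encoder or decoder.
\end{itemize}

\appendix
\section{Proof of Lemma~\ref{lem:list}}\label{app:list}
Recall that $D=n(1-K^{-2/n})>0$. We first construct an estimator with mean squared
error about $D$ at every point of $S$, and then turn it into a list.

\emph{Bayes risk.} Let $X$ have any distribution on $S$, and let $p$ be the density
of $Y=X+Z$. Stam's inequality \cite{Stam,DCT} states that the Fisher information
$J=\E\norm{\nabla\ln p(Y)}^2$ satisfies $J\,e^{2h(Y)/n}\ge2\pi e\,n$. Here
\[
h(Y)=\frac n2\ln(2\pi e)+I(X;Y)\le\frac n2\ln(2\pi e)+\ln K,
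\]
so $J\ge nK^{-2/n}$. Differentiating the Gaussian mixture $p$ gives
$\nabla\ln p(Y)=-\E[Z\mid Y]$. Therefore
\begin{equation}\label{eq:mmse}
\E\norm{X-\E[X\mid Y]}^2=\E\norm{Z-\E[Z\mid Y]}^2=n-J\le D .
\end{equation}

\emph{Worst-case risk.} Consider measurable maps $f$ from $\R^n$ to the convex hull
of $S$. Let $\mathcal R\subset\R^S$ be the set of vectors that dominate,
coordinatewise, the risk vector $(\E\norm{f(x+Z)-x}^2)_{x\in S}$ of some such $f$.
This set is convex, because the squared norm is convex. Suppose that it is disjoint
from the open convex set $\{a:a_x<(1+\eps)D\text{ for all }x\in S\}$. A separating
hyperplane then has a nonnegative normal vector. After normalization, this vector
is a distribution on $S$ under which every $f$ has average risk at least
$(1+\eps)D$. That contradicts \eqref{eq:mmse}. So some $f$ has risk below
$(1+\eps)D$ at every point of $S$.

Apply this to the set $S/\sqrt{1+2\eps}$ and rescale. We obtain a map $f$ with
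\begin{equation}\label{eq:risk}
\E\norm{f(x+\sqrt{1+2\eps}\,Z)-x}^2\le(1+2\eps)(1+\eps)D\le\frac{\rho^2}{1+\eps}
\qquad(x\in S).
\end{equation}

\emph{The list.} Put
\[
t=2\sqrt{\ln(4/\eps)}+2\sqrt{\ln(1/\eta)},\qquad q=(\eps/4)^2e^{-t^2/\eps},
\]
and define
\[
\varphi_x(y)=\Pr\big(\norm{f(y+\sqrt\eps\,Z')-x}\le\rho\big),\qquad
\LL(y)=\{x\in S:\varphi_x(y)\ge q\}.
\]
Every ball of radius $\rho$ holds at most $m$ points of $S$, so
$\sum_{x\in S}\varphi_x(y)\le m$. Hence $|\LL(y)|\le m/q$.

Fix $x\in S$, and let $\mu$ be the law of $x+\sqrt{1+\eps}\,Z$. By \eqref{eq:risk}
and Markov's inequality, $\int\varphi_x\,d\mu\ge\eps/(1+\eps)\ge\eps/2$. So the set
$U=\{\varphi_x\ge\eps/4\}$ has $\mu(U)\ge\eps/4$. Suppose that
$U'=\{\varphi_x<q\}$ has $\mu(U')>\eta$. We use Gaussian concentration
\cite{Led} in the following form: if $\mu$ is Gaussian with covariance $vI$, then
any two Borel sets of positive measure satisfy
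\[
\operatorname{dist}(U,U')\le\sqrt{2v\ln(1/\mu(U))}+\sqrt{2v\ln(1/\mu(U'))}.
\]
Here $v=1+\eps<2$, so there are $y\in U$ and $y'\in U'$ with $\norm{y-y'}\le t$.
The likelihood ratio of $\mathcal N(y,\eps I)$ with respect to
$\mathcal N(y',\eps I)$ has second moment $e^{\norm{y-y'}^2/\eps}$ under the latter
law. The Cauchy--Schwarz inequality gives
\[
(\eps/4)^2\le\varphi_x(y)^2\le\varphi_x(y')\,e^{t^2/\eps}.
\]
Thus $\varphi_x(y')\ge q$, which contradicts $y'\in U'$. Hence $\mu(U')\le\eta$,
as required. \qed

\section{Proof of Lemma~\ref{lem:ball}}\label{app:ball}
We show that $2K$ codewords in a small ball can be split into two halves with
nearly the same average output distribution. This is a soft covering argument of
the kind used for identification by Han and Verd\'u \cite{HV}.

Suppose that a ball of radius $r$ contains the codewords of $2K$ messages. After a
translation, its center is $0$. Label these messages $(j,+)$ and $(j,-)$ for
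$j\in[\![K]\!]$, and let $p_{j,\pm}$ be their output densities. For
$\xi\in\{-1,+1\}^K$ put
\[
\Delta_\xi=\frac1K\sum_{j=1}^K\xi_j\,(p_{j,+}-p_{j,-}).
\]
Integrating $\Delta_\xi$ over the decoding region of the target set
$\{(j,\xi_j):j\in[\![K]\!]\}$ shows that
\begin{equation}\label{eq:L1}
\int|\Delta_\xi|\ge1-e_1-e_2\qquad\text{for every }\xi .
\end{equation}

Let $b=r^2/n$, so that $\frac n2\ln(1+b)=(1-2\eps)\ln K$. Let $p_0$ be the density
of $\mathcal N(0,(1+b)I)$. If $p$ is the density of $x+Z$ and $\norm x^2\le nb$,
then
\[
\ln\frac{p(x+Z)}{p_0(x+Z)}=\frac n2\ln(1+b)
+\frac{\norm x^2+2\ip xZ-b\norm Z^2}{2(1+b)} .
\]
This variable has mean at most $(1-2\eps)\ln K$. Its variance is
\[
\frac{4\norm x^2+2nb^2}{4(1+b)^2}\le\frac{nb}{1+b}\le n\ln(1+b)\le2\ln K .
\]
By Chebyshev's inequality, the truncated density
$\tilde p=p\,\mathbf 1\{p\le K^{1-\eps}p_0\}$ satisfies
$\int(p-\tilde p)\le2/(\eps^2\ln K)$. Define $\tilde\Delta_\xi$ as $\Delta_\xi$
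with each density replaced by its truncation. Then
$\int|\Delta_\xi-\tilde\Delta_\xi|\le4/(\eps^2\ln K)$.

Now let $\xi$ be uniformly random. At every point of $\R^n$,
\[
\E\tilde\Delta_\xi^2=\frac1{K^2}\sum_{j=1}^K(\tilde p_{j,+}-\tilde p_{j,-})^2
\le K^{-1-\eps}\,p_0\sum_{j=1}^K(p_{j,+}+p_{j,-}).
\]
Take square roots and integrate. The Cauchy--Schwarz inequality gives
$\E\int|\tilde\Delta_\xi|\le\sqrt2\,K^{-\eps/2}$. With \eqref{eq:L1},
\[
1-e_1-e_2\le\sqrt2\,K^{-\eps/2}+\frac{4}{\eps^2\ln K}.
\]
This is false once $K\ge K_0(\eps,e_1,e_2)$. \qed

\begin{thebibliography}{99}
\bibitem{AD89} R.~Ahlswede and G.~Dueck, ``Identification via channels,''
\emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp.~15--29, 1989.

\bibitem{A08} R.~Ahlswede, ``General theory of information transfer: Updated,''
\emph{Discrete Appl. Math.}, vol.~156, no.~9, pp.~1348--1388, 2008.

\bibitem{SPBD} M.~J. Salariseddigh, U.~Pereg, H.~Boche, and C.~Deppe,
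``Deterministic identification over fading channels,'' arXiv:2010.10010, 2020.

\bibitem{VDB} I.~Vorobyev, C.~Deppe, and H.~Boche, ``Deterministic identification
codes for fading channels,'' arXiv:2404.02723, 2024.

\bibitem{Galaxy} H.~Boche, C.~Deppe, S.~Mahmoodi, and G.~Omidi, ``Galaxy codes:
Advancing achievability for deterministic identification via Gaussian channels,''
preprint, 2025.

\bibitem{CDBW} P.~Colomer, C.~Deppe, H.~Boche, and A.~Winter, ``Optimal codes for
deterministic identification over Gaussian channels: Closing the capacity gap,''
arXiv:2604.11782, 2026.

\bibitem{CDBWrr} P.~Colomer, C.~Deppe, H.~Boche, and A.~Winter, ``Rate-reliability
tradeoff for deterministic identification over Gaussian channels,''
arXiv:2602.12182, 2026.

\bibitem{HB} J.~E.~W. Huffmann and H.~Boche, ``Deterministic identification over
additive Gaussian channels,'' arXiv:2608.27243, 2026.

\bibitem{SSD} M.~J. Salariseddigh, M.~Spahovic, and C.~Deppe, ``Deterministic
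$K$-identification for slow fading channel,'' arXiv:2212.02732, 2022.

\bibitem{DSDB} O.~Dabbabi, M.~J. Salariseddigh, C.~Deppe, and H.~Boche,
``Deterministic $K$-identification for binary symmetric channel,''
arXiv:2305.04260, 2023.

\bibitem{BF} N.~M. Blachman and L.~Few, ``Multiple packing of spherical caps,''
\emph{Mathematika}, vol.~10, pp.~84--88, 1963.

\bibitem{ZV} Y.~Zhang and S.~Vatedka, ``Multiple packing: Lower and upper
bounds,'' arXiv:2211.04406, 2022.

\bibitem{MN} M.~Mendel and A.~Naor, ``Ramsey partitions and proximity data
structures,'' arXiv:cs/0511084, 2005.

\bibitem{NT} A.~Naor and T.~Tao, ``Scale-oblivious metric fragmentation and the
nonlinear Dvoretzky theorem,'' arXiv:1003.4013, 2010.

\bibitem{Nem} A.~Nemirovski, ``Topics in non-parametric statistics,'' in
\emph{Lectures on Probability Theory and Statistics (Saint-Flour, 1998)}, Lecture
Notes in Math., vol.~1738, Springer, 2000.

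\bibitem{Rog} C.~A. Rogers, ``Covering a sphere with spheres,''
\emph{Mathematika}, vol.~10, no.~2, pp.~157--164, 1963.

\bibitem{Stam} A.~J. Stam, ``Some inequalities satisfied by the quantities of
information of Fisher and Shannon,'' \emph{Inf. Control}, vol.~2, pp.~101--112,
1959.

\bibitem{DCT} A.~Dembo, T.~M. Cover, and J.~A. Thomas, ``Information theoretic
inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~6, pp.~1501--1518,
1991.

\bibitem{Led} M.~Ledoux, \emph{The Concentration of Measure Phenomenon}. American
Mathematical Society, 2001.

\bibitem{HV} T.~S. Han and S.~Verd\'u, ``Approximation theory of output
statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, pp.~752--772, 1993.
\end{thebibliography}
\end{document}
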